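# Clustered Federated Learning under Congruence Alone: The Optimal Trade-off between Clients and Local Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Federated Learning was proposed for populations that split into $k$ hidden groups, each of which has a common optimal model. Efficient methods with guarantees either assume much more, such as similar distributions within a group, or use little more than the fact that $k$ models span a $k$-dimensional space. We determine how much data a client needs under the original assumption, for convex losses with bounded predictions in dimension $d$ and arbitrary client distributions. For every integer $s\ge1$, we give a polynomial-time protocol that reaches average excess risk $\varepsilon$ with $O(s\,k^{1/s}/\varepsilon^2)$ examples per client, once there are $d^s\ln(ed)$ clients. It needs no separation, initialization or moment condition, and it never identifies the groups. Under a hardness hypothesis for random constraint satisfaction, every polynomial-time learner needs $\Omega(k^{1/s}/\varepsilon^2)$ examples per client as long as there are at most $d^{s+1-\delta}$ clients. The requirement therefore falls in steps, $k,\sqrt k,\sqrt[3]k,\dots$, although $\ln k$ suffices with unlimited computation. Under local differential privacy we prove the same steps without any hypothesis.

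## I. Introduction

In Federated Learning [1], $m$ clients train models together while keeping their data. Client $i$ holds a set $D_i$ of $n$ independent examples from a distribution $\varphi_i$ and wants to minimize the risk
$$R_i(\theta)=\mathbb E_{z\sim\varphi_i}\,\ell(\theta;z),\qquad \theta\in\mathbb R^d .$$
Sattler, Müller and Samek [2] call clients *congruent* if one parameter vector locally minimizes all their risks. They pose the problem of learning when the population consists of $k$ unknown congruent groups. For convex losses their assumption is the following.

**Assumption 1 ("Congruent Clusters").** *There are $w_1,\dots,w_k\in\mathbb R^d$ and a map $I:[m]\to[k]$ such that $w_{I(i)}$ minimizes $R_i$ for every $i$.*

The Separation Theorem of [2] needs a stronger condition, namely that all clients of a cluster have the same distribution. Two situations show the difference.

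*Different Inputs:* Two users may have the same taste but rate disjoint sets of items. Their gradients are then orthogonal, just as they would be if their tastes were opposite.

*Overlapping Clusters:* A user who only sees uncontroversial items is congruent with everybody. Congruence is not transitive, and finding a partition into $k\ge3$ congruent groups is NP-hard [3].

We put no restriction on how the $\varphi_i$ are related. Beyond convexity, we only fix the scale.

**Assumption 2 ("Bounded Predictions").** *Each $\ell(\cdot;z)$ is convex on $\mathbb R^d$ and has a subgradient $g(\theta;z)$ of norm at most $1$. The models $w_1,\dots,w_k$ lie in*
$$\mathcal W=\{w:\ \|w\|^2\le d,\ \ |\langle w,g(\theta;z)\rangle|\le1\text{ for all }\theta,z\}.$$

This covers linear prediction with a convex 1-Lipschitz loss on any known compact input set, whenever the $k$ models have outputs in $[-1,1]$. The two norm bounds then follow from John's theorem after a change of coordinates. In particular, the models can be arbitrary $[-1,1]$-valued functions on $d$ items.

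If client $i$ ends with the model $\hat\theta_i$, the average excess risk is
$$\mathcal E=\frac1m\sum_{i=1}^m\big(\mathbb E R_i(\hat\theta_i)-R_i(w_{I(i)})\big).$$
We ask how large $n$ must be for $\mathcal E\le\varepsilon$. A client working alone needs order $d/\varepsilon^2$ examples. For fixed large $k$, fixed small $\varepsilon$ and $d\to\infty$, collaboration gives the following.

| Learner | Clients $m$ | Examples per client |
|---|---|---|
| unrestricted (Remark 2) | $m\gg d$ | $O(\ln k/\varepsilon^2)$ |
| polynomial time (Theorems 1, 2) | $d^s\ln(ed)\le m\le d^{s+1-\delta}$ | $\Theta(k^{1/s}/\varepsilon^2)$ |
| locally private (Theorem 3) | $d^{2s+1}\ll m\ll d^{2s+2}$ | $\Theta(k^{1/s}/\varepsilon^2)$ |

The constants depend only on $s$ and $\delta$. The lower bound in the second row rests on Hypothesis 1 below. All other bounds are unconditional.

Section II explains the main idea and states the trade-off. Section III gives the algorithm, and Section IV compares it with earlier work. Section V treats cost, privacy and changing populations. The proofs are in the Supplement.

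## II. Moment based Personalization

Consider first a client who knows $w_1,\dots,w_k$ but not which of them is its own. It tries models $\theta_1,\dots,\theta_n$ on successive examples and obtains negative gradients $a_1,\dots,a_n$. If $q$ is their sum, its regret against $w_c$ is at most
$$\langle w_c,q\rangle-\sum_t\langle\theta_t,a_t\rangle .$$
The classical polynomial potential [4] controls all $k$ regrets at once. Taking $\theta_t$ proportional to the gradient of $\sum_c\langle w_c,q\rangle^{2s}$ at the current sum $q$ gives regret of order $k^{1/(2s)}\sqrt{sn}$.

For a symmetric $d^s\times d^s$ matrix $X$, write
$$P_X(q)=(q^{\otimes s})^\top X\,q^{\otimes s}.$$
The potential is $P_X$ for the moment matrix $X=\sum_c w_c^{\otimes s}(w_c^{\otimes s})^\top$. This matrix is the same for all clients, and the gain $\langle\nabla P_X(q),a\rangle$ is *linear* in it. The server can therefore compete with the moment matrix by online linear optimization, without deciding who belongs to which cluster. Although the matrix has $d^{2s}$ entries, about $d^s$ clients turn out to be enough.

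**Theorem 1 (Moment Theorem).** *Let Assumption 2 hold and let $s\ge1$ be an integer. For all distributions $\varphi_i$, all $w_1,\dots,w_k\in\mathcal W$ and all $I:[m]\to[k]$, Algorithm 1 satisfies*
$$\mathcal E\le 24\sqrt{\frac{k^{1/s}}{n}\left(s+d\Big(\frac{\ln(ed)}{m}\Big)^{1/s}\right)} .$$
*Its running time is polynomial in $m$, $n$ and $d^s$. In particular, if $m\ge d^s\ln(ed)$, then $n\ge576(s+1)k^{1/s}/\varepsilon^2$ gives $\mathcal E\le\varepsilon$.*

**Remark 1.** The theorem does not use Assumption 1. The protocol competes with the best $k$ models in $\mathcal W$ even when no exact clustering exists.

**Remark 2.** Without a limit on computation, the usual union bound applies (cf. [3], [5]). The set $\mathcal W$ is a symmetric convex body, and $w-w'\in\varepsilon\mathcal W$ implies $|\ell(w;z)-\ell(w';z)|\le\varepsilon$. It has an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points in this sense. Empirical risk minimization over all $k$-tuples from the net and all assignments gives
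$$\mathcal E\le\varepsilon+O\Big(\sqrt{(m\ln k+kd\ln(3/\varepsilon))/(mn)}\Big).$$

### A. Limits of Efficient Learning

Theorem 1 reaches $n=O(\ln k/\varepsilon^2)$ with $d^{O(\ln k)}$ clients, far more than Remark 2 needs. We show that efficient learners cannot avoid this gap.

A *code* is a subgroup $\mathcal C\subseteq\{\pm1\}^r$. It is *$(2s+1)$-wise uniform* if any $2s+1$ coordinates of a random codeword are independent and uniform. A *constraint* on $N$ variables is a pair $(\alpha,b)$, where $\alpha\in[N]^r$ has distinct entries and $b\in\{\pm1\}^r$. An assignment $\sigma\in\{\pm1\}^N$ satisfies it if $(b_l\sigma_{\alpha_l})_{l\le r}\in\mathcal C$. A random instance consists of $M$ independent uniform constraints.

**Hypothesis 1 ("Random Constraints").** *For all $s\ge1$ and $\delta>0$ there is $\gamma>0$ with the following property. Fix a $(2s+1)$-wise uniform code and let $M=M(N)\le N^{s+1-\delta}$. No randomized polynomial-time algorithm does both of the following for all large $N$:*

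- *accept, with probability at least $2/3$, every instance in which some assignment violates at most an $N^{-\gamma}$ fraction of the constraints;*
- *reject a random instance with probability at least $2/3$.*

This is a refutation hypothesis of Feige's type [6]. The polynomially small tolerance, as in [7], excludes Gaussian elimination. Kothari, Mori, O'Donnell and Witmer [8, Theorem 1.2] prove that sum-of-squares relaxations of degree $\tilde\Omega(N^{\delta/s})$ cannot even certify that these random instances are unsatisfiable. Statistical query lower bounds for planted instances are given in [9].

**Theorem 2 (Hardness Theorem).** *Assume Hypothesis 1. For all $s\ge1$ and $\delta>0$ there are $c_0,k_0>0$ with the following property. Fix $k\ge k_0$, $0<\varepsilon\le1/16$ and $n\le c_0k^{1/s}/\varepsilon^2$, and let $m=m(d)\le d^{s+1-\delta}$. No polynomial-time learner achieves $\mathcal E\le\varepsilon$ for all large $d$ on all populations satisfying Assumptions 1 and 2.*

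*This holds for linear prediction with the absolute loss, even if the learner sees all raw data and returns arbitrary efficiently computable predictors.*

Taking $s=\lfloor a\rfloor$ in both theorems gives the trade-off.

**Corollary 1.** *Assume Hypothesis 1, let $a>1$ be a non-integer, and let $m=\lfloor d^a\rfloor$. For fixed large $k$, fixed $\varepsilon\le1/16$ and $d\to\infty$, the number of examples per client that polynomial-time learners need is*
$$\Theta_a\big(k^{1/\lfloor a\rfloor}/\varepsilon^2\big).$$

Thus with $d^{2-\delta}$ clients the efficient requirement is still linear in $k$, as it would be for a client that only knew the span of the $k$ models. With $d^2\ln(ed)$ clients it drops to $\sqrt k$.

## III. Clustered Federated Learning without Clustering

If $n<s$, every client returns $0$. This has $\mathcal E\le1$ by Assumption 2, which is within the bounds of Theorems 1 and 3(a). From now on let $n\ge s$, and set
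$$\lambda=\frac1{4s^2(2n)^s},\qquad B=(32sn)^s,\qquad \omega_t=\Big(1+\frac sn\Big)^{-t},$$
$$\Lambda=\left[e^sk\Big(B+\frac{d^s(1+s\ln d)}{\lambda m}\Big)\right]^{1/(2s)},\qquad \eta=e^s\Lambda^{1-2s}.$$
For $q,a\in\mathbb R^d$, let $\Gamma=q^{\otimes s}$, and let
$$\Gamma'=\sum_{j=1}^s q^{\otimes(j-1)}\otimes a\otimes q^{\otimes(s-j)}$$
be its derivative in direction $a$. Put $A(q,a)=\Gamma\Gamma'^\top+\Gamma'\Gamma^\top$. With the trace inner product,
$$\langle\nabla P_X(q),a\rangle=\langle X,A(q,a)\rangle. \tag{1}$$

**Algorithm 1.** The server starts with the $d^s\times d^s$ matrix $S=0$. Each client $i=1,\dots,m$ in turn does the following.

1. Download $S$ and set $q\leftarrow0$.
2. For $t=1,\dots,n$, using the $t$-th local example $z_t$:
   - $X_t\leftarrow\eta k\exp(S)$
   - $\theta_t\leftarrow(\Lambda/n)\,q+\omega_t\nabla P_{X_t}(q)$
   - $a_t\leftarrow-g(\theta_t;z_t)$ and $A_t\leftarrow\omega_tA(q,a_t)$
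   - $S\leftarrow S+\lambda A_t-\lambda^2A_t^2$
   - $q\leftarrow q+a_t$; if $\|q\|^2\ge2n$, reset $q\leftarrow0$.
3. Keep $\hat\theta_i=\frac1n\sum_t\theta_t$ and upload the change in $S$.

The update of $S$ is matrix exponentiated gradient [10] with a second-order correction as in [11]. Adding the iterates of two online learners is an idea from [12].

Two further devices take the place of distributional assumptions. The resets keep $\|q\|$ of order $\sqrt n$, and the local term $(\Lambda/n)q$ gains enough to pay for each reset. The decreasing weights $\omega_t$ create a surplus that absorbs both the curvature of the potential and the second-order correction.

## IV. Related Work

Guarantees for Clustered Federated Learning usually strengthen Assumption 1. Sattler et al. [2] assume identical distributions within clusters and accurate local gradients. Ghosh et al. [13] assume strong convexity, separation and a warm start. Werner et al. [14] and Hashemi et al. [15] require gradient similarity within clusters and separation between them. Several of these results allow non-convex losses, which ours do not.

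Crammer and Mansour [5] and Deng and Qiao [3] give distribution-free sample bounds through empirical risk minimization. Deng and Qiao show that this minimization is NP-hard, and they give efficient learners for a common input marginal and through approximate graph coloring. They ask for a hardness result that also covers improper learners. Theorem 2 provides one for average risk with a fixed local sample size.

The closest efficient method is trace-norm regularization. For isotropic inputs, the bound of Maurer and Pontil [16] has the order of the case $s=1$ of Theorem 1. See [17] for general convex objectives. To our knowledge, the distribution-free bounds for $s\ge2$ and the matching lower bounds are new.

For mixtures of linear regressions, batches of size about $\sqrt k$ suffice under distributional assumptions [18], [19]. Higher moments reduce this to smaller powers of $k$ [20], [21], following sum-of-squares algorithms for mixtures [22], [23]. These works require well-conditioned inputs with moment bounds, and the higher-order ones use a common input distribution. Theorem 1 needs neither condition.

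Awasthi et al. [24] found a related computational gap between polynomial and logarithmic dependence on the number of labels in online local learning. Our reduction follows the method of Daniely, Linial and Shalev-Shwartz [25], and bundling constraints to improve completeness appears in [26]. The private lower bound adapts the Fourier argument behind statistical query bounds [9]. The link between such queries and local privacy is due to [27].

## V. Implementation Considerations

### A. Computation and Communication

Each client participates once. It evaluates $n$ gradients and $n$ matrix exponentials of order $d^s$, and it uploads one matrix of that order. When $m\ge d^s$, the total cost is a polynomial in $mn$ whose degree does not depend on $s$.

Exact exponentials are not needed. The regret analysis holds for every sequence of subgradients, so an error of norm $\xi$ in each $\theta_t$ adds at most $\xi$ to $\mathcal E$.

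### B. Preserving Privacy

Suppose the clients send one message each, in turn, and each message may depend on the earlier ones. The protocol is *$\rho$-private* if, given the earlier messages, the laws of a client's message under any two local datasets have $\chi^2$-divergence at most $\rho$. This is client-level local Rényi privacy of order two [28]. Pure $\varepsilon_0$-local privacy implies it with $\rho=e^{\varepsilon_0}-1$. At the end, each client computes its model from its own data and the whole transcript. We place no limit on computation.

**Theorem 3 (Privacy Theorem).** *Let $s\ge1$.*

*(a) Under Assumption 2, if $\rho\le1$ and $m\ge n\ln(3n)\,d^{2s+1}/\rho$, some $\rho$-private protocol has $\mathcal E\le34\sqrt{s\,k^{1/s}/n}$.*

*(b) There are $c_0,k_0>0$, depending only on $s$, with the following property. Fix $\rho>0$, $k\ge k_0$, $0<\varepsilon\le1/16$ and $n\le c_0k^{1/s}/\varepsilon^2$, and let $m=o(d^{2s+2})$. For all large $d$, every $\rho$-private protocol has $\mathcal E>\varepsilon$ on some population satisfying Assumptions 1 and 2.*

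### C. Varying Client Populations

Theorem 1 holds for every order of arrival. A new client needs only the current matrix $S$, and earlier clients never have to return. The guarantee is an average over clients. It cannot hold for each of them, since a client that forms a cluster by itself must learn alone.

## VI. Conclusion

For convex losses with bounded predictions, congruence alone lets a large population learn from an amount of local data that is independent of the dimension. No partition has to be found. With about $d^s$ clients, order $k^{1/s}/\varepsilon^2$ examples per client suffice. Under Hypothesis 1 this is optimal for efficient learners until the number of clients approaches $d^{s+1}$.

Our lower bounds keep $k$ fixed as $d$ grows, and we do not determine the trade-off when $k$ is a power of $d$. The private requirement between $d^{2s}$ and $d^{2s+1}$ clients also remains open, as do non-convex losses.

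## VII. Supplement

### A. Proving the Moment Theorem

Fix a client, and let $q_t$ be the value of $q$ at the start of step $t$. The resets cut the $n$ steps into nonempty *epochs*. Let $Q_1,\dots,Q_E$ be the sums of the $a_t$ over these epochs. Then $\|q_t\|^2<2n$ for all $t$, and $\|Q_j\|^2\ge2n$ for $j<E$. Also $e^{-s}\le\omega_t\le1$. At every step,
$$\|\Gamma\|\le(2n)^{s/2},\quad\|\Gamma'\|\le s(2n)^{(s-1)/2},\quad\|A_t\|_F\le2s(2n)^{s-1/2}\le\frac1{2\lambda}. \tag{2}$$
Write $v_w=w^{\otimes s}$ and define
$$T=\eta\sum_{c=1}^kv_{w_c}v_{w_c}^\top .$$
This matrix is positive semidefinite, and $\operatorname{tr}T\le\eta kd^s$.

The proof has three steps.

- Lemma 1 bounds the gain of a single model from below.
- Lemma 2 bounds a client's regret by the regret of $X_t$ against $T$.
- Lemma 3 bounds the latter over the whole population.

**Lemma 1.** *For every client and every $w\in\mathcal W$,*
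$$\sum_{t=1}^nv_w^\top(A_t-\lambda A_t^2)v_w\ \ge\ e^{-s}\sum_{j=1}^E\langle w,Q_j\rangle^{2s}-B .$$

*Proof.* Fix $t$ and put $v=v_w$, $u=\langle w,q_t\rangle$ and $\xi=\langle w,a_t\rangle\in[-1,1]$. Then $\langle v,\Gamma\rangle=u^s$ and $\langle v,\Gamma'\rangle=su^{s-1}\xi$. By Taylor's theorem,
$$v^\top A_tv=2s\,\omega_tu^{2s-1}\xi\ge\omega_t\big[(u+\xi)^{2s}-u^{2s}-s(2s-1)(|u|+1)^{2s-2}\big].$$
By (2),
$$\|A_tv\|\le\omega_ts\big[(2n)^{s/2}|u|^{s-1}+(2n)^{(s-1)/2}|u|^s\big],$$
and hence
$$\lambda\, v^\top A_t^2v\le\omega_t\Big[\frac{u^{2s-2}}2+\frac{u^{2s}}{4n}\Big].$$
Subtracting and using $\omega_{t-1}=(1+s/n)\omega_t$ gives
$$v^\top(A_t-\lambda A_t^2)v\ge\omega_t(u+\xi)^{2s}-\omega_{t-1}u^{2s}+\omega_th(u), \tag{3}$$
where
$$h(u)=\frac s{2n}u^{2s}-2s^2(|u|+1)^{2s-2}.$$

If $|u|\ge3\sqrt{sn}$, then $|u|\ge3s$, so $(1+1/|u|)^{2s-2}\le e^{2/3}<2$. In this case $h(u)\ge s^2u^{2s-2}(9/2-4)\ge0$. Otherwise $|u|+1\le4\sqrt{sn}$, and
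$$h(u)\ge-2s^2(16sn)^{s-1}\ge-B/n.$$
So the last terms of (3) sum to at least $-B$.

The other two terms telescope within each epoch, which starts at $u=0$. Epoch $j$ contributes at least $e^{-s}\langle w,Q_j\rangle^{2s}$. ∎

**Lemma 2.** *For every client $i$,*
$$\sum_t\langle w_{I(i)}-\theta_t,a_t\rangle\le\frac32\Lambda+\eta kB+\sum_t\big(\langle T,A_t-\lambda A_t^2\rangle-\langle X_t,A_t\rangle\big).$$
*This remains true for arbitrary symmetric matrices $X_t$ and any $\Lambda>0$, provided $\eta=e^s\Lambda^{1-2s}$.*

*Proof.* Apply Lemma 1 to each $w_c$, and drop the nonnegative powers for $c\ne I(i)$. Since $\Lambda^{1-2s}u^{2s}\ge u-\Lambda$ for all real $u$,
$$\sum_t\langle T,A_t-\lambda A_t^2\rangle\ge\sum_t\langle w_{I(i)},a_t\rangle-\Lambda E-\eta kB .$$
For the local term, expanding $\|q_t+a_t\|^2$ gives
$$\frac\Lambda n\sum_t\langle q_t,a_t\rangle=\frac\Lambda{2n}\Big(\sum_j\|Q_j\|^2-\sum_t\|a_t\|^2\Big)\ge\Lambda\Big(E-\frac32\Big).$$
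By (1), $\langle\theta_t,a_t\rangle=(\Lambda/n)\langle q_t,a_t\rangle+\langle X_t,A_t\rangle$. Combining the three relations cancels $\Lambda E$ and proves the claim. ∎

**Lemma 3.** *Summed over all steps of all clients in Algorithm 1,*
$$\sum\big(\langle T,A_t-\lambda A_t^2\rangle-\langle X_t,A_t\rangle\big)\le\frac{\eta kd^s(1+s\ln d)}\lambda .$$

*Proof.* We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. By (2) and the Golden–Thompson inequality $\operatorname{tr}e^{S+H}\le\operatorname{tr}(e^Se^H)$ for symmetric matrices,
$$\operatorname{tr}e^{S+\lambda A_t-\lambda^2A_t^2}\le\operatorname{tr}e^S+\lambda\langle e^S,A_t\rangle .$$
Let $S^*=\lambda\sum(A_t-\lambda A_t^2)$ be the final matrix. Summing over all steps gives
$$\lambda\sum\langle X_t,A_t\rangle\ge\eta k(\operatorname{tr}e^{S^*}-d^s).$$
Let $x$ be the positive part of the largest eigenvalue of $S^*$. Then $\operatorname{tr}e^{S^*}\ge d^s(x-s\ln d)$. This is trivial for $x=0$, and otherwise follows from $e^x=d^se^{x-s\ln d}$. Finally $\langle T,S^*\rangle\le\eta kd^sx$, which proves the claim. ∎

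*Proof of Theorem 1.* Lemmas 2 and 3 and the definition of $\Lambda$ give
$$\sum_i\sum_t\langle w_{I(i)}-\theta_t,a_t\rangle\le\frac32m\Lambda+\eta k\Big(mB+\frac{d^s(1+s\ln d)}\lambda\Big)=\frac52m\Lambda .$$
By convexity, each summand is at least $\ell(\theta_t;z_t)-\ell(w_{I(i)};z_t)$. The example $z_t$ is independent of $\theta_t$. Taking expectations and applying Jensen's inequality to $\hat\theta_i$ yields $\mathcal E\le5\Lambda/(2n)$.

Since $4s^2(1+s\ln d)\le8^s\ln(ed)$ and $x\mapsto x^{1/s}$ is subadditive,
$$\Lambda^2\le32e\,n\,k^{1/s}\Big(s+d\big(\ln(ed)/m\big)^{1/s}\Big).$$
The theorem follows from $\frac52\sqrt{32e}<24$. ∎

### B. Proving the Hardness Theorem

*The code.* We use the dual BCH construction [29]. Let $r\ge\max(256,2s+2)$ be a power of two. Index the coordinates by $x\in\mathbb F_r$, and let $\mathcal C$ consist of the words
$$x\mapsto(-1)^{\kappa_0+\operatorname{Tr}(\kappa_1x+\kappa_2x^3+\dots+\kappa_sx^{2s-1})},\qquad\kappa_0\in\mathbb F_2,\ \ \kappa_1,\dots,\kappa_s\in\mathbb F_r .$$
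Then $|\mathcal C|\le2r^s$. Let $\mathcal C^\perp$ be the family of coordinate sets $H$ on which every codeword has product $1$.

For such $H$, the sum $\sum_{x\in H}x^j$ vanishes for $j=0$ and for odd $j<2s$. By squaring, it vanishes for all $0\le j\le2s$. The Vandermonde determinant shows that $H$ is empty or $|H|\ge2s+2$. Hence $\mathcal C$ is $(2s+1)$-wise uniform.

*The clients.* Put $\mu=8\varepsilon\le1/2$. Let $J\ge1$ and $d\ge JrN$, and index the first $JrN$ coordinates by $[J]\times[r]\times[N]$. A client is built from $J$ constraints $(\alpha^j,b^j)$ and fresh uniform signs $y\in\{\pm1\}^r$. Its inputs are the unit vectors
$$x_l=\frac{y_l}{\sqrt J}\sum_{j=1}^Jb^j_l\,e_{(j,l,\alpha^j_l)},\qquad l\in[r].$$
An example is $(x_l,Y)$, where $l$ is uniform and $Y\in\{\pm1\}$ has mean $\mu y_l$. A prediction $f$ has loss $|f-Y|$.

Clipping a prediction to $[-1,1]$ does not increase its loss, and a clipped prediction $\bar f$ at $x_l$ has risk $1-\mu y_l\bar f$. Define the *score* of the predictor $f_i$ of client $i$ by
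$$F_i=\frac1r\sum_ly_l\bar f_i(x_l)\in[-1,1].$$
The smallest possible risk is $1-\mu$, so
$$\text{the excess risk of }f_i\text{ is at least }\mu(1-F_i). \tag{4}$$

We allow assignments to be tables $\sigma\in\{\pm1\}^{[r]\times[N]}$. A table satisfies $(\alpha,b)$ if $(b_l\sigma_{l,\alpha_l})_l\in\mathcal C$. An ordinary assignment is a table with equal rows.

**Lemma 4.** *Let $k\ge2Jr^s$. If one table $\sigma$ satisfies at least one constraint of every client, then Assumptions 1 and 2 hold.*

*Proof.* For $j\in[J]$ and $c\in\mathcal C$, let
$$w_{j,c}=\sqrt J\sum_{l\in[r],\,p\in[N]}c_l\,\sigma_{l,p}\,e_{(j,l,p)} .$$
There are at most $k$ such models, each of squared norm $JrN\le d$. On every possible input,
$$\langle w_{j,c},x_l\rangle=y_l\,b^j_l\,\sigma_{l,\alpha^j_l}\,c_l\in\{\pm1\}.$$
Thus $w_{j,c}\in\mathcal W$. If a client's $j$-th constraint is satisfied with codeword $c$, then $w_{j,c}$ predicts $y_l$ at every $x_l$ and attains the minimum risk. ∎

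**Lemma 5.** *Suppose that all signs $b^j_l$ are uniform and independent of each other and of the $\alpha^j$. If $n\le r/(2^{15}\varepsilon^2)$, then every learner has $\mathbb E|F_i|\le1/8$ for every $i$.*

*Proof.* The products $y_lb^j_l$ are uniform and independent of $y$, so the inputs reveal nothing about $y$. Let $\mathcal G$ be generated by the $r$ inputs of every client, all examples, and the learner's coins. Given $\mathcal G$, the predictions are fixed and the signs $y_l$ of client $i$ are independent. Hence $\operatorname{Var}(F_i\mid\mathcal G)\le1/r$.

Suppose $x_l$ was drawn $n_l$ times. Given $n_l$, the mean of $|\mathbb E[y_l\mid\mathcal G]|$ is the total variation distance between the two possible laws of these $n_l$ labels. One label has Kullback–Leibler divergence $\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2$. By Pinsker's inequality, the distance is at most $\mu\sqrt{2n_l}$. Since $\mathbb En_l=n/r$,
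$$\mathbb E|F_i|\le\mu\sqrt{2n/r}+1/\sqrt r\le\tfrac1{16}+\tfrac1{16}. \qquad∎$$

*Proof of Theorem 2.* We may round $\varepsilon$ up to a power of $1/2$, which costs a factor $4$ in $c_0$. Take $\gamma$ from Hypothesis 1 for $s$ and $\delta/2$, and put $J=\lceil(s+1)/\gamma\rceil$. Let $r$ be the largest power of two with $2Jr^s\le k$. Then $r\ge\frac12(k/2J)^{1/s}$. Choose $k_0$ and $c_0$ so that $r\ge\max(256,2s+2)$ and $n\le r/(2^{15}\varepsilon^2)$.

Suppose that a polynomial-time learner achieves $\mathcal E\le\varepsilon$. Put $d=JrN$ and $M=Jm(d)$, so that $M\le N^{s+1-\delta/2}$ for large $N$. Given $M$ constraints, divide them at random into $m$ groups of size $J$ and build one client from each group. Draw $n$ examples per client and run the learner. Accept if $F=\frac1m\sum_iF_i\ge1/2$. This takes polynomial time.

On a random instance, Lemma 5 and Markov's inequality show that the test accepts with probability at most $1/4$.

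Now suppose that some $\sigma$ violates at most an $N^{-\gamma}$ fraction of the constraints. The probability that some group consists only of violated constraints is at most $mN^{-\gamma J}=o(1)$. Outside this event Lemma 4 applies, and (4) gives $\mathbb E(1-F)\le\varepsilon/\mu=1/8$. Since $1-F\ge0$, the test rejects with probability at most $1/4+o(1)$. This contradicts Hypothesis 1. ∎

**Remark 3.** Constant tolerance suffices against learners that compete with the best $k$ models, as in Remark 1. Take $J=1$ and suppose that at most $1/64$ of the constraints are violated. The models of Lemma 4 then have average risk at most $1-\mu+\mu/32$. Hence $\mathbb E(1-F)\le5/32$, and the test rejects with probability at most $5/16$. For such learners, Hypothesis 1 is needed only with $1/64$ in place of $N^{-\gamma}$.

### C. Proving the Privacy Theorem

*Proof of (a).* Let $\mathcal N\subset\mathcal W$ be a $(1/n)$-net as in Remark 2, so $\ln|\mathcal N|\le L:=d\ln(3n)$. At an additive cost of $1/n$ in $\mathcal E$, assume that every $w_c$ lies in $\mathcal N$. Put
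$$\Delta=s(2n)^{s+1/2},\qquad\nu^2=8\Delta^2/\rho,\qquad V=\nu d^s,\qquad\tau=\sqrt{L/m}\,/V .$$

Client $i$ runs the local loop of Algorithm 1 with $\Lambda=(2e^skB)^{1/(2s)}$ and $\eta=e^s\Lambda^{1-2s}$. In all its steps it uses the matrix
$$X=\eta k\sum_{w\in\mathcal N}\pi_i(w)\,v_wv_w^\top,\qquad\pi_i(w)\propto\exp\Big(\tau\sum_{j<i}v_w^\top Z_jv_w\Big).$$
It then sends $Z_i=\sum_tA_t+\nu G_i$, where $G_i$ has independent standard Gaussian entries. By (2), $\|\sum_tA_t\|_F\le\Delta$. The $\chi^2$-divergence between two possible laws of $Z_i$ is therefore at most $e^{4\Delta^2/\nu^2}-1=e^{\rho/2}-1\le\rho$.

Let $h_i(w)=v_w^\top(\sum_tA_t)v_w$. Then $|h_i(w)|\le V$, and the noise in $v_w^\top Z_iv_w$ is Gaussian with variance at most $V^2$. Jensen's inequality over $G_i$, followed by Hoeffding's lemma, gives
$$\mathbb E_{G_i}\ln\sum_w\pi_i(w)e^{\tau v_w^\top Z_iv_w}\le\tau\sum_w\pi_i(w)h_i(w)+\tau^2V^2 .$$
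The logarithms telescope over $i$. For each $c$, their sum is at least $\tau\sum_iv_{w_c}^\top Z_iv_{w_c}-L$. Hence
$$\mathbb E\sum_i\Big(h_i(w_c)-\sum_w\pi_i(w)h_i(w)\Big)\le2V\sqrt{mL}\le mB .$$
The last step uses $4V^2/B^2\le nd^{2s}/\rho$ and the assumption on $m$.

Multiply by $\eta$ and sum over $c$. Since $\langle T,A_t^2\rangle\ge0$, Lemma 2 bounds the total expected regret by $m(\frac32\Lambda+2\eta kB)=\frac52m\Lambda$. As in the proof of Theorem 1,
$$\mathcal E\le\frac{5\Lambda}{2n}+\frac1n\le34\sqrt{s\,k^{1/s}/n}. \qquad∎$$

*Proof of (b).* Use the clients of Section VII-B with $J=1$. Let $r$ be the largest power of two with $2r^s\le k$, and let $N=\lfloor d/r\rfloor$. Choose $k_0$ and $c_0$ as before. We now allow every $\alpha\in[N]^r$, which does not affect Lemmas 4 and 5. We condition on any public randomness.

Let $\sigma$ be a uniform table. Under $\mathbb P_0$, the clients' constraints $K=(\alpha,b)$ are uniform and independent of each other and of $\sigma$. Under $\mathbb P_1$, they are drawn independently and uniformly from those satisfied by $\sigma$. By Lemma 4, every population drawn from $\mathbb P_1$ satisfies both assumptions.

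*One message.* The likelihood ratio of one constraint is
$$L_\sigma(K)=\sum_{H\in\mathcal C^\perp}\prod_{l\in H}b_l\sigma_{l,\alpha_l}\in[0,2^r],\qquad\mathbb E_\sigma L_\sigma(K)=1 .$$
For nonempty $H$ and $\beta\in[N]^H$, the functions
$$\psi_{H,\beta}(K)=N^{|H|/2}\,\mathbf 1[\alpha_H=\beta]\prod_{l\in H}b_l$$
are orthonormal and have mean zero for uniform $K$. In these terms,
$$L_\sigma-1=\sum_{\emptyset\ne H\in\mathcal C^\perp}\ \sum_\beta N^{-|H|/2}\Big(\prod_{l\in H}\sigma_{l,\beta_l}\Big)\psi_{H,\beta}.$$
The monomials in $\sigma$ are also orthonormal, and $|H|\ge2s+2$. Bessel's inequality therefore gives, for every function $p$,
$$\mathbb E_\sigma\big(\mathbb E_K[(L_\sigma-1)p]\big)^2\le N^{-2s-2}\operatorname{Var}_K(p). \tag{5}$$

Fix the messages before client $j$. Let $p(z\mid K)$ be the density of its message given $K$, relative to the law of that message under $\mathbb P_0$. Both laws are mixtures over local datasets. Privacy and the joint convexity of $\chi^2$ thus give $\mathbb E_z\operatorname{Var}_Kp(z\mid K)\le\rho$.

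Given $\sigma$, the likelihood ratio of the message is $\phi_j=\mathbb E_K[L_\sigma(K)\,p(Z_j\mid K)]$. Under $\mathbb P_0$ the transcript is independent of $\sigma$, so (5) yields
$$\mathbb E_0(\phi_j-1)^2\le\chi:=\rho N^{-2s-2}.$$

*The transcript.* Fix a client $i$ and put $U_j=\prod_{j'\le j,\ j'\ne i}\phi_{j'}$. Under $\mathbb P_0$ this is a nonnegative martingale with mean one, for the filtration that starts with $(\sigma,K_i,y_i,D_i)$ and reveals the messages in order.

Let $U^*$ be its value when it first exceeds $2$, or $U_m$ if it never does. Orthogonality of the stopped increments gives $\mathbb E_0(U^*-1)^2\le4m\chi$. In both cases $(1-U_m)_+\le|U^*-1|$, so
$$\mathbb E_0|U_m-1|=2\,\mathbb E_0(1-U_m)_+\le4\sqrt{m\chi}.$$

*The score.* The score $F_i$ is a function of the transcript, of $(K_i,y_i,D_i)$ and of client $i$'s coins. The joint likelihood ratio of these variables and $\sigma$ is $L_\sigma(K_i)U_m$. Since $\sigma$ is independent of the other variables under $\mathbb P_0$, we have $\mathbb E_0[L_\sigma(K_i)F_i]=\mathbb E_0F_i$. With Lemma 5,
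$$\mathbb E_1F_i\le\mathbb E_0F_i+2^{r+2}\sqrt{m\chi}\le\tfrac18+o(1),$$
uniformly over $i$ and over protocols. By (4), the average excess risk under $\mathbb P_1$ is at least $7\varepsilon-o(1)$. For large $d$ it therefore exceeds $\varepsilon$ on some fixed population. ∎
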